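# A Short Proof of the Oracle Results for Expected Shortfall Regression in High-Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda and Peng proved an oracle inequality for the group Lasso and an oracle property for the group SCAD in two-step expected shortfall (ES) regression with high-dimensional additive models. The hard part of their proof is a uniform empirical process bound for the effect of the estimated quantile. We prove both theorems without it. Replacing the true quantile by its estimate changes each response by an increment of the check loss. This increment is a linear term plus a nonnegative term, and the average of the nonnegative terms is small because the first step minimizes the penalized check loss. No symmetrization, contraction or covering argument is needed. The only probabilistic tools are Hoeffding's and Bernstein's inequalities for real-valued sums.

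**Keywords:** expected shortfall; quantile regression; check loss; group Lasso; group SCAD; additive models.

## 1 Introduction

Let $(Y_i,X_i)$, $i=1,\dots,n$, be i.i.d. observations with $X_i=(X_{i1},\dots,X_{ip})^T\in[0,1]^p$, where $p$ may be much larger than $n$. ES regression describes how the mean of the lower tail of $Y_i$ depends on $X_i$. In the two-step procedure of Barendse [1], a fitted conditional quantile is used to construct a new response, which is then regressed on the covariates by least squares. The procedure was analyzed for linear models of growing dimension in [9] and for sparse linear models in [2], [18] and [19]. Recent extensions treat streaming data [15] and backtesting [7].

Honda and Peng [10] studied the additive models
$$Q_i:=\mathcal Q_\tau(Y_i\,|\,X_i)=\mu_1+\sum_{j=1}^p g_j(X_{ij}),$$
$$S_i:=\tau^{-1}\mathrm E[Y_iI\{Y_i\le Q_i\}\,|\,X_i]=\mu_2+\sum_{j=1}^p h_j(X_{ij})$$
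for the conditional quantile and ES at a fixed level $\tau\in(0,1)$. The common active set $S$ contains the index $0$ of the intercept. We put $S_-=S\setminus\{0\}$ and $s=|S|$. The main results of [10] are its Theorems 2 and 3, and we give a simpler proof of both.

The difficulty is that the same sample is used in both steps. Following [19], Lemma 2 of [10] deals with this by taking a supremum over the possible first-step estimates. The centered process is bounded by symmetrization, the contraction theorem and an exponential moment inequality for vector Rademacher sums, and its mean is expanded separately. A supremum of the same kind appears in [15]. The Lipschitz bound in Lemma 3 of [2] is elementary, but it is of first order in the quantile error and is too weak here; see Remark 1.

We use instead the fact that the second-step response is $\tau Y_i$ minus the check loss. By convexity, the errors in the responses all have the same sign once a linear term is removed. Every weighted average of them is then bounded by their plain average times the largest weight. Up to the linear term, that plain average is the excess training loss of the first step, which is small by the definition of the estimator. To our knowledge, this argument has not been used before in ES regression.

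Its ingredients are known. The link between ES and the check loss goes back to [16] and [3], and the nonnegative term is the remainder in Knight's identity [13]. The one-sidedness of the corresponding population bias is used for sensitivity analysis in [6] and [14]. After the effect of the first step is bounded, we follow the usual route, as [10] does. This consists of the Lasso argument of [4], in the subgradient form used in [19], and a check of the local optimality conditions for the SCAD as in [12].

Section 2 defines the estimators, and Section 3 states the assumptions and theorems. The theorems are proved in Section 4, and Section 5 concludes. The three lemmas are proved in the Appendix.

We write $[p]=\{1,\dots,p\}$ and $\mathrm E_n[v_i]=n^{-1}\sum_{i=1}^nv_i$. The Euclidean, $\ell_1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The letter $C$ denotes positive constants that do not depend on $n$ and may change between occurrences. The design is $\{X_1,\dots,X_n\}$. All statements are for sufficiently large $n$.

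## 2 Estimation of expected shortfall

The setting is that of [10]. We take $p>n$; otherwise $p$ is replaced by $\max\{p,n\}$ in the rates. Let $\Psi_j$ be the $m$-dimensional orthonormalized B-spline basis for the $j$-th covariate, with the constant removed and $m=c_mn^{1/5}$. Put
$$W_{i0}=1,\qquad W_{ij}=\Psi_j(X_{ij}),\qquad W_i=(W_{i0},W_{i1}^T,\dots,W_{ip}^T)^T .$$
All vectors in $\mathbb R^{pm+1}$ are divided into blocks in this way. A set used as a subscript selects the corresponding blocks.

Under Assumption A2 below, spline approximation [17] provides vectors $\bar\beta$ and $\bar\theta$ supported on $S$ such that
$$Q_i=W_i^T\bar\beta+\eta_i,\qquad S_i=W_i^T\bar\theta+\xi_i,\qquad \max_i(|\eta_i|+|\xi_i|)\le C\sqrt{m/n},\qquad \mathrm E_n[\xi_i]=0, \tag{1}$$
and
$$\|h_j\|_{L_2}\le C\big(\|\bar\theta_j\|+\sqrt{m/n}\big),\qquad j\in S_- . \tag{2}$$
Here $\sqrt{m/n}\asymp m^{-2}$ is the order of the approximation error, and the two intercepts may depend on the design. These properties of the basis belong to the setting of [10]. Property (1) is (5)–(6) there. Property (2) combines the approximation of $h_j$ by $\Psi_j^T\bar\theta_j$ with the normalization of the basis, and it underlies (37) there.

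Let $\rho_\tau(u)=u(\tau-I\{u\le0\})$, $w_0=1$, and $w_j=\sqrt m$ for $j\in[p]$.

**The group Lasso for the quantile.** The first step is
$$\hat\beta\in\operatorname*{argmin}_\beta\Big\{\mathrm E_n[\rho_\tau(Y_i-W_i^T\beta)]+\lambda_1\sum_{j=1}^pw_j\|\beta_j\|\Big\}. \tag{3}$$

**The group Lasso for the ES.** Define
$$Z_i(q):=(Y_i-q)I\{Y_i\le q\}+\tau q=\tau Y_i-\rho_\tau(Y_i-q), \tag{4}$$
and put $\hat Z_i=Z_i(W_i^T\hat\beta)$ and $LS(\theta)=\frac12\mathrm E_n[(\hat Z_i-\tau W_i^T\theta)^2]$. The estimator is
$$\hat\theta\in\operatorname*{argmin}_\theta\Big\{LS(\theta)+\tau\lambda_2\sum_{j=1}^pw_j\|\theta_j\|\Big\}.$$

**The group SCAD for the ES.** The objective function is
$$LS(\theta)+\sum_{j=1}^p\mathrm{SCAD}_{\lambda_3}(\|\theta_j\|). \tag{5}$$
The penalty $\mathrm{SCAD}_\lambda(u)$ of [8] equals $\lambda u$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, where $a>2$ is fixed. We use nothing else about it.

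## 3 Theoretical results

Let $\Sigma=\mathrm E[W_1W_1^T]$ and $\hat\Sigma=\mathrm E_n[W_iW_i^T]$. A subscript on either matrix selects a principal submatrix of blocks. Put
$$u_i=Y_i-Q_i,\qquad \epsilon_i=Z_i(Q_i)-\tau S_i=\min\{u_i,0\}-\mathrm E[\min\{u_i,0\}\,|\,X_i],$$
$$a_n=\sqrt{\frac{\log p}{n}},\qquad b_n=\sqrt{\frac{m+\log p}{n}} .$$
We use the following norm and its dual:
$$\|\alpha\|_w=\sum_{j=0}^pw_j\|\alpha_j\|,\qquad \|v\|_*=\max_{0\le j\le p}\frac{\|v_j\|}{w_j}.$$
For a fixed $c_0>3$, let $\mathbb C=\{\alpha:\|\alpha_{S^c}\|_w\le c_0\|\alpha_S\|_w\}$. Since $\|\alpha_S\|_w\le\sqrt{ms}\,\|\alpha\|$, every $\alpha\in\mathbb C$ satisfies
$$\|\alpha\|_w\le(1+c_0)\sqrt{ms}\,\|\alpha\|. \tag{6}$$
So does every $\alpha$ supported on a set $S\cup\{j\}$.

The assumptions and their numbering are those of [10].

**Assumption A1.** The conditional distribution function $F_u(\cdot\,|X_1)$ of $u_1$ has a density with a continuous and uniformly bounded derivative. On a fixed interval $[-c_f,c_f]$, the density lies between positive constants $C_{fL}$ and $C_{fU}$.

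**Assumption A2.** The functions $g_j$ and $h_j$ are twice continuously differentiable. The sum over $j\in S_-$ of the sup norms of these functions and their first two derivatives is bounded.

**Assumption A3.** There is a constant $K\ge1$ with $\|W_{ij}\|\le K\sqrt m$ for all $i$ and all $j\in[p]$. Equivalently, $\|W_i\|_*\le K$.

**Assumption A4.** (1) The eigenvalues of $\Sigma_j$, $j\in[p]$, lie in a fixed interval $[C_L,C_U]\subset(0,\infty)$. (2) Those of $\Sigma_{S\cup\{j\}}$, $j\in S^c$, lie in a fixed interval $[C_L',C_U']\subset(0,\infty)$.

**Assumption A5.** The minimum $\phi_{\min}$ and the maximum $\phi_{\max}$ of $\alpha^T\Sigma\alpha/\|\alpha\|^2$ over $\mathbb C\setminus\{0\}$ are bounded away from zero and infinity.

**Assumption A6.** There are positive constants $\sigma_u$ and $B_u$ with $\mathrm E[|\epsilon_1|^k\,|\,X_1]\le k!\,\sigma_u^2B_u^{k-2}/2$ for all integers $k\ge2$.

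**Assumption A7.**

(1) $\sqrt m\,s\,b_n\to0$.

(2) $\sqrt m\,s\,b_n^2/a_n\to0$.

(3) $\sqrt{nm}\,s^{3/2}b_n^2\to0$ and $\min_{j\in S_-}\|h_j\|_{L_2}/(\sqrt m\,a_n)\to\infty$.

**Assumption A8.** $m^3s^2a_n^2\to0$.

For a sequence $t_n\to\infty$ and a constant $C_\beta$, set
$$\lambda_1=\frac{t_n}{\sqrt n}\Big(1+\sqrt{\frac{\log p}{m}}\Big),\qquad r_Q=C_\beta t_n\sqrt s\,b_n,$$
$$\Omega_Q=\{\hat\beta-\bar\beta\in\mathbb C,\ \|\hat\beta-\bar\beta\|\le r_Q\}.$$
As in [10], the probabilities in the main theorems are expressed in terms of this first-step event. We quote the following result to explain why the event is natural. None of our proofs uses it.

**Theorem 1** (Kato [11], as stated in [10]). *Under A1–A5 and A7(1), if $t_n\sqrt m\,s\,b_n\to0$ and $C_\beta$ is large enough, then $\mathrm P(\Omega_Q)\to1$.*

It is a standing assumption in [10] that $t_n$ diverges sufficiently slowly. To make this explicit, let
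$$\gamma_n=t_n(\sqrt m+t_n)\,s\,b_n^2 .$$
Together with A7(2) and A7(3), respectively, we take $t_n$ such that
$$\gamma_n/a_n\to0\qquad\text{and}\qquad\sqrt{ns}\,\gamma_n\to0. \tag{7}$$
For every $t_n=O(n^{1/10})$, these are exactly the conditions (10) in [10]. For faster sequences they ask less than the proof in [10] does, because the term with $r_Q^2$ in (44) there requires those conditions with $t_n^2$ in place of $t_n$.

**Theorem 2.** *Assume A1–A3, A4(1), A5, A6, A7(2) and A8. Fix any $D>0$, and let $\lambda_2=D_0\sqrt{\log p/n}$ with a sufficiently large constant $D_0$. With probability larger than $\mathrm P(\Omega_Q)-p^{-D}$,*
$$\hat\theta-\bar\theta\in\mathbb C\qquad\text{and}\qquad\|\hat\theta-\bar\theta\|\le\frac{3\lambda_2\sqrt{ms}}{\tau\phi_{\min}} .$$

For the group SCAD, define the oracle estimators based on the estimated and the true quantile:
$$\tilde\theta_S=(\tau\hat\Sigma_S)^{-1}\mathrm E_n[W_{iS}\hat Z_i],\qquad \breve\theta_S=(\tau\hat\Sigma_S)^{-1}\mathrm E_n[W_{iS}Z_i(Q_i)].$$
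Let $\tilde\theta$ be $\tilde\theta_S$ extended by zeros.

**Theorem 3.** *Assume A1–A6, A7(3) and A8. Fix any $D>0$, and let $\lambda_3=D_0\sqrt{m\log p/n}$ with a sufficiently large constant $D_0$. With probability larger than $\mathrm P(\Omega_Q)-p^{-D}$, the vector $\tilde\theta$ is a local minimizer of (5) and*
$$\|\tilde\theta_S-\breve\theta_S\|\le C\sqrt{ms}\,\gamma_n=o(\sqrt{m/n}). \tag{8}$$

These statements contain Theorems 2 and 3 of [10]. The probabilities there have the form $\mathrm P(\Omega_k)-n^{-D}-\exp\{-D'(\log p+m)\}$ with $\Omega_k\subset\Omega_Q$, so they are smaller than ours. Also, (8) bounds the whole vector, including the intercept, whereas [10] bounds each block $j\in S_-$.

**Remark 1.** Lipschitz continuity of $Z_i(\cdot)$ alone bounds the effect of the first step on each block of the score by $Cr_Q$. This is too large for (8), since $r_Q/\sqrt{m/n}\to\infty$. It gives the score bound needed for Theorem 2 only when $t_n^2s=O(\min\{m,\log p\})$. Lemma 1 below gives a second-order bound. Unlike Lemma 2 of [10], it concerns only the minimizer $\hat\beta$, which is all that the theorems require.

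## 4 Proofs

Fix $D>0$; constants may now depend on $D$, but not on $D_0$. "With high probability" means outside an event of probability at most $Cp^{-D-1}$. A fixed number of such exceptional events has total probability less than $p^{-D}$.

Put $L_i=Z_i(Q_i)-\hat Z_i$. By (1), the second-step score at $\bar\theta$ is
$$G:=\mathrm E_n[W_i(\hat Z_i-\tau W_i^T\bar\theta)]=\mathrm E_n[W_i(\epsilon_i+\tau\xi_i)]-\mathrm E_n[W_iL_i]. \tag{9}$$
The first lemma bounds the last term. It is the only place where quantile estimation is analyzed.

**Lemma 1.** *Assume A1–A3. With high probability, $\|\mathrm E_n[W_iL_i]\|_*\le C\gamma_n$ whenever $\Omega_Q$ occurs.*

The other two lemmas are routine. They would be needed even if $Q_i$ were known.

**Lemma 2.** *Assume A3, A4(1) and A8. With high probability, all $\alpha$ satisfying (6) obey*
$$|\alpha^T(\hat\Sigma-\Sigma)\alpha|\le Cm^{3/2}s\,a_n\|\alpha\|^2=o(1)\|\alpha\|^2 .$$

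**Lemma 3.** *Assume A2, A6 and A8. Let $V_{ij}\in\mathbb R^m$, $j\in[p]$, be functions of the design, and let $K'$ be a constant. With high probability, $|\mathrm E_n[\epsilon_i+\tau\xi_i]|\le Ca_n$, and*
$$\|\mathrm E_n[V_{ij}(\epsilon_i+\tau\xi_i)]\|\le C\sqrt m\,a_n$$
*for every $j$ such that $\lambda_{\max}(\mathrm E_n[V_{ij}V_{ij}^T])\le K'$ and $\max_i\|V_{ij}\|\le K'\sqrt{ms}$.*

In the next two proofs we work on the intersection of $\Omega_Q$ with the events of these lemmas.

**Proof of Theorem 2.** By Lemma 2, $\lambda_{\max}(\hat\Sigma_j)\le2C_U$, so Lemma 3 applies to $V_{ij}=W_{ij}$ for all $j\in[p]$. With (9), Lemma 1 and (7), it gives
$$\|G\|_*\le C(a_n+\gamma_n)\le\lambda_2/2$$
for large $D_0$.

Let $\alpha=\hat\theta-\bar\theta$. By optimality, $G-\tau\hat\Sigma\alpha$ is a subgradient of $\lambda_2\sum_{j=1}^pw_j\|\theta_j\|$ at $\hat\theta$. Since $\bar\theta_{S^c}=0$,
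$$0\le\tau\alpha^T\hat\Sigma\alpha\le G^T\alpha+\lambda_2\sum_{j=1}^pw_j(\|\bar\theta_j\|-\|\hat\theta_j\|)\le\frac{\lambda_2}{2}\big(3\|\alpha_S\|_w-\|\alpha_{S^c}\|_w\big).$$
Hence $\alpha\in\mathbb C$. Lemma 2 and A5 now give
$$\frac{\tau\phi_{\min}}2\|\alpha\|^2\le\tau\alpha^T\hat\Sigma\alpha\le\frac{3\lambda_2}{2}\sqrt{ms}\,\|\alpha\|,$$
which is the stated bound. □

**Proof of Theorem 3.** Fix $j\in[p]$ and let $J=S\cup\{j\}$. All bounds below are uniform in $j$. By Lemma 2 and A4(2), the eigenvalues of $\hat\Sigma_J$ and $\hat\Sigma_S$ lie in $[C_L'/2,2C_U']$. By Lemma 1 and (7),
$$\|\mathrm E_n[W_{iJ}L_i]\|\le C\sqrt{ms}\,\gamma_n=o(\sqrt{m/n}). \tag{10}$$
This proves (8), because $\breve\theta_S-\tilde\theta_S=(\tau\hat\Sigma_S)^{-1}\mathrm E_n[W_{iS}L_i]$.

For local optimality, we treat active and inactive groups together. Let $A_j$ be the $j$-th block row of $\hat\Sigma_J^{-1}$, and let $H_j$ be its $j$-th diagonal block. The operator norms of $A_j$, $H_j$ and $H_j^{-1}$ are bounded. Take $V_{ij}=A_jW_{iJ}$ in Lemma 3, with $V_{ij}=0$ on designs for which $\hat\Sigma_J$ is singular. The lemma applies because $\mathrm E_n[V_{ij}V_{ij}^T]=H_j$ and $\|V_{ij}\|\le C\sqrt{ms}$. With (9) and (10), it gives
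$$\|A_jG_J\|\le C\sqrt m\,a_n. \tag{11}$$

Put $R=G-\tau\hat\Sigma(\tilde\theta-\bar\theta)$, so that $\nabla LS(\tilde\theta)=-\tau R$. The normal equations say that $R_S=0$, and $\tilde\theta-\bar\theta$ is supported on $S$. Multiplying $G_J=\tau\hat\Sigma_J(\tilde\theta-\bar\theta)_J+R_J$ by $A_j$ therefore yields
$$A_jG_J=\tau(\tilde\theta_j-\bar\theta_j)+H_jR_j .$$

If $j\in S^c$, the first term on the right vanishes, and (11) gives $\tau\|R_j\|<\lambda_3$ for large $D_0$. If $j\in S_-$, the second term vanishes, and (11) gives $\|\tilde\theta_j-\bar\theta_j\|\le C\sqrt m\,a_n$. Then $\|\tilde\theta_j\|>a\lambda_3$ by (2) and A7(3).

Consequently, in a neighborhood of $\tilde\theta$, the objective (5) differs by a constant from the convex function $LS(\theta)+\lambda_3\sum_{j\in S^c}\|\theta_j\|$. Zero is a subgradient of this function at $\tilde\theta$, since $R_S=0$ and $\tau\|R_j\|<\lambda_3$ for $j\in S^c$. Thus $\tilde\theta$ is a local minimizer of (5). □

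## 5 Conclusion

We have reproved the oracle inequality and the oracle property of Honda and Peng without empirical process theory. The reuse of the sample, which makes a uniform bound necessary in their proof, is what our argument relies on: the first step minimizes the same empirical loss that controls the error in the second-step responses.

## 6 Appendix

We use two classical inequalities (Theorems 2.8 and 2.10 in [5]). Let $\zeta_1,\dots,\zeta_n$ be independent centered real random variables, let $c_i$ and $B$ be nonrandom, and let $x>0$. Each of the following bounds holds with probability at least $1-2e^{-x}$.

*Hoeffding's inequality.* If $|\zeta_i|\le c_i$, then $|\mathrm E_n[\zeta_i]|\le(2x\,\mathrm E_n[c_i^2]/n)^{1/2}$.

*Bernstein's inequality.* If $\mathrm E|\zeta_i|^k\le k!\,c_i^2B^{k-2}/2$ for all integers $k\ge2$, then $|\mathrm E_n[\zeta_i]|\le(2x\,\mathrm E_n[c_i^2]/n)^{1/2}+Bx/n$.

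We apply them with $x=(D+5)\log p$ to at most $Cp^4$ sums, so all the resulting bounds hold together with high probability. In Lemmas 1 and 3 they are applied conditionally on the design.

**Proof of Lemma 1.** Put
$$\delta=\hat\beta-\bar\beta,\qquad d_i=W_i^T\delta-\eta_i,\qquad \psi_i=\tau-I\{u_i\le0\},\qquad N=\|\mathrm E_n[W_i\psi_id_i]\|_* .$$
By (1) and (4), $L_i=\rho_\tau(u_i-d_i)-\rho_\tau(u_i)$. Since $\psi_i$ is a subgradient of the convex function $\rho_\tau$ at $u_i$,
$$L_i+\psi_id_i\ge0 .$$
We also have $\|W_i\|_*\le K$, and $|\mathrm E_n[\psi_id_i]|\le N$ because $W_{i0}=w_0=1$. The triangle inequality therefore gives
$$\|\mathrm E_n[W_iL_i]\|_*\le K\,\mathrm E_n[L_i+\psi_id_i]+N\le K\,\mathrm E_n[L_i]+(K+1)N. \tag{12}$$
Comparing the values of the objective in (3) at $\hat\beta$ and $\bar\beta$ gives
$$\mathrm E_n[L_i]\le\mathrm E_n[\bar L_i]+\lambda_1\|\delta\|_w,\qquad \bar L_i:=\rho_\tau(u_i+\eta_i)-\rho_\tau(u_i). \tag{13}$$
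Both inequalities are deterministic. It remains to bound $N$ and $\mathrm E_n[\bar L_i]$, using sums that do not involve $\hat\beta$. Note that $|\eta_i|\le Cb_n$ and $a_n\le b_n$.

Given the design, the $\psi_i$ are independent, centered and bounded by one. Apply Hoeffding's inequality to each entry of $\mathrm E_n[\psi_iW_iW_i^T]$ and $\mathrm E_n[\psi_i\eta_iW_i]$. Squaring and summing within blocks, we get, for all $0\le j,\ell\le p$,
$$\|\mathrm E_n[\psi_iW_{ij}W_{i\ell}^T]\|_F\le Ca_n\big(\mathrm E_n[\|W_{ij}\|^2\|W_{i\ell}\|^2]\big)^{1/2}\le Cb_nw_jw_\ell,$$
$$\|\mathrm E_n[\psi_i\eta_iW_{ij}]\|\le Cb_n^2w_j .$$
Since $d_i=\sum_\ell W_{i\ell}^T\delta_\ell-\eta_i$, it follows that $N\le C(b_n\|\delta\|_w+b_n^2)$.

Next, $|\bar L_i|\le|\eta_i|$, and convexity gives $\bar L_i\le\eta_i(\tau-I\{u_i\le-\eta_i\})$. As $\max_i|\eta_i|\to0$, A1 shows that the conditional mean of $\bar L_i$ is at most
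$$\eta_i\{F_u(0\,|X_i)-F_u(-\eta_i\,|X_i)\}\le C_{fU}\eta_i^2 .$$
Hoeffding's inequality then yields $\mathrm E_n[\bar L_i]\le Cb_n^2$.

Substituting these bounds into (12) and (13), we obtain
$$\|\mathrm E_n[W_iL_i]\|_*\le C\{(b_n+\lambda_1)\|\delta\|_w+b_n^2\}.$$
Finally, $\lambda_1\le2t_nb_n/\sqrt m$, and on $\Omega_Q$ we have $\|\delta\|_w\le Ct_n\sqrt m\,s\,b_n$ by (6). The right-hand side is thus at most $C\gamma_n$. □

**Proof of Lemma 2.** By A3 and A4(1), each entry of $W_iW_i^T-\Sigma$ has absolute value at most $Cm$ and variance at most $Cm$. Bernstein's inequality and A8 bound every entry of $\hat\Sigma-\Sigma$ in absolute value by
$$C(\sqrt m\,a_n+ma_n^2)\le C\sqrt m\,a_n .$$
The claim follows because $\|\alpha\|_1^2\le\|\alpha\|_w^2\le Cms\|\alpha\|^2$ under (6). □

**Proof of Lemma 3.** The first bound follows from Bernstein's inequality, A6 and $\mathrm E_n[\xi_i]=0$.

The two conditions on $j$ depend only on the design. For each $j$ satisfying them and each coordinate $k$, apply Bernstein's inequality with $c_i=\sigma_u|V_{ijk}|$ and $B=B_uK'\sqrt{ms}$. By A8,
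$$|\mathrm E_n[V_{ijk}\epsilon_i]|\le C(a_n+\sqrt{ms}\,a_n^2)\le Ca_n,$$
so $\|\mathrm E_n[V_{ij}\epsilon_i]\|\le C\sqrt m\,a_n$. For any unit vector $v$, the Cauchy–Schwarz inequality and (1) give
$$|\mathrm E_n[v^TV_{ij}\xi_i]|\le\sqrt{K'}\max_i|\xi_i|\le C\sqrt m\,a_n .$$
Adding the two bounds proves the lemma. □
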